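# INEXACT SQP WITH KRYLOV STEPS CAN BE ATTRACTED TO MAXIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inexact sequential quadratic programming (SQP) method of Byrd, Curtis, and Nocedal is repelled by stationary points that are not minimizers. With unpreconditioned GMRES steps it need not be. For any tolerances and any $n>t\ge2$, there is an open set of problems with $n$ variables and $t$ constraints on which the method converges to a strict local maximizer from an open set of primal-dual starting points. This happens although the Hessian is shifted to be positive definite on the null space of the constraints. With the published parameter values, one quadratic program in three variables has a saddle point that attracts an open set even under the forcing term $\exp(-1/\|F\|)$, where $F$ is the optimality residual. We then add to the Hessian a random rank-one term of norm $\|F\|^\omega$, $0<\omega<1$, and use the forcing term $\|F\|^{\omega'}$. If $\omega'>\omega$, then under the original assumptions all limit points are almost surely second-order stationary, unless an iterate is exactly stationary. For $\omega>1/2$ this can fail whenever $\omega'<\omega$.

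**Key words.** constrained optimization, sequential quadratic programming, inexact linear system solvers, Krylov subspace methods, saddle point avoidance

**AMS subject classifications.** 49M37, 65F10, 65K05, 90C30, 90C55

## 1. Introduction.

This paper concerns the limit points of inexact SQP methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^t$ have locally Lipschitz second derivatives.

Byrd, Curtis, and Nocedal [2] apply an iterative solver to the primal-dual Newton system and stop it by tests based on an exact penalty function. They prefer this function to the norm of the optimality residual because the latter can lead to stationary points that are not minimizers. Their theory, however, concerns first-order stationarity only. Does the method actually avoid such points?

There is reason to expect so. The Hessian is shifted to be positive definite on the null space of the constraints, and every step decreases the penalty function. On a quadratic program with a constant shift, exact steps lead to a strict saddle point only from a set of measure zero. The same holds for arbitrarily truncated steps when there are no constraints (Proposition 2.2).

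We show that constraints and truncation together can reverse this behavior. With unpreconditioned GMRES and at least two constraints, a strict local *maximizer* can attract an open set of starting points, whatever the tolerances. The attraction survives perturbation of the problem (Theorem 3.4). Rapidly vanishing forcing terms do not prevent attraction to saddle points (Theorem 4.1). A suitable vanishing random perturbation of the Hessian does prevent it if the perturbation dominates the forcing term (Theorem 5.3).

Avoidance of strict saddle points from almost all starting points has been proved for first-order methods by Lee et al. [8], and for a stabilized Armijo search by Muşat and Boumal [10]. The latter authors also give an example in which one exceptional steplength maps an open set onto a saddle point. It is classical that a Krylov method cannot see an eigenvector orthogonal to the right-hand side [7], but that concerns a set of measure zero. Dragomir et al. [6] discuss the limitations of deterministic truncated CG and randomize its starting vector. For unconstrained problems with nondegenerate critical points, they obtain convergence to a minimizer with high probability. The use of noise to exclude unstable limits goes back at least to Pemantle [11].

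For problem (1.1), Dimou and O'Neill [5] obtain second-order guarantees from cubic subproblems. The extension [3] of the method studied here has first-order guarantees. Smee and Roosta [12] point out that such methods treat the inner solver as a black box, and they use a projected solver instead. We know of no earlier result showing that Krylov truncation can make a constrained maximizer attractive.

The algorithm is recalled in §2. Attraction to maximizers is established in §3, and vanishing forcing terms are treated in §4. The randomized method is analyzed in §5, and §6 contains closing remarks.

## 2. Outline of the Algorithm.

Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let $H$ be the Hessian in $x$ of $f+\lambda^Tc$. With $z=(x,\lambda)$, put

$$F(z)=\begin{bmatrix}e\\ c\end{bmatrix},\qquad e=g+A^T\lambda,\qquad K_k=\begin{bmatrix}W_k&A_k^T\\ A_k&0\end{bmatrix}.$$

The *reduced Hessian* is $Z^THZ$, where the columns of $Z$ form an orthonormal basis of the null space of $A$. A *strict saddle point* is a zero of $F$ at which $A$ has full row rank and the reduced Hessian has a negative eigenvalue. This includes nondegenerate maximizers.

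A step $s_k=(d_k,\delta_k)$ has residual $(\rho_k,r_k)=F_k+K_ks_k$. Its model reduction is

$$\Delta m_k(\pi)=-g_k^Td_k-\max\{\tfrac12d_k^TW_kd_k,0\}+\pi(\|c_k\|-\|r_k\|).$$

The method of [2] has parameters $\sigma,\epsilon,\tau,\eta,\kappa_1\in(0,1)$ and $\kappa,\kappa_2,\beta,\pi_{-1}>0$, and it uses two tests.

**Termination Test I.** *The step satisfies $\|(\rho_k,r_k)\|\le\kappa\|F_k\|$ and*

$$\Delta m_k(\pi_{k-1})\ge\sigma\pi_{k-1}\max\{\|c_k\|,\|r_k\|-\|c_k\|\}. \tag{2.1}$$

*If $\kappa\ge1$, it also satisfies $\|\rho_k\|\le\max\{\kappa_1\|e_k\|,\kappa_2\|c_k\|\}$.*

**Termination Test II.** *The step satisfies $\|r_k\|\le\epsilon\|c_k\|$ and $\|\rho_k\|\le\beta\|c_k\|$.*

*Algorithm A* computes a step passing either test and sets $\pi_k=\pi_{k-1}$. If Test II holds, it increases $\pi_k$, when necessary, so that

$$\Delta m_k(\pi_k)\ge\tau\pi_k(\|c_k\|-\|r_k\|). \tag{2.2}$$

With $\phi(x;\pi)=f(x)+\pi\|c(x)\|$, it then backtracks from $\alpha_k=1$ until

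$$\phi(x_k+\alpha_kd_k;\pi_k)\le\phi(x_k;\pi_k)+\eta\alpha_kD_k,\qquad D_k=g_k^Td_k-\pi_k(\|c_k\|-\|r_k\|), \tag{2.3}$$

and sets $z_{k+1}=z_k+\alpha_ks_k$. Note that $D_k\le-\Delta m_k(\pi_k)$.

*Algorithm B* is the instance in which $s_k$ is the first GMRES iterate to pass a test. As in [2, §5], there is no preconditioner. The initial guess is zero and arithmetic is exact, so MINRES gives the same iterates. The implementation in [2] takes $W_k$ to be $H_k$ plus a multiple of the identity.

ASSUMPTIONS 2.1. *The iterates lie in a convex set on which $f$, $c$, and their first and second derivatives are bounded. The sequences $\{\lambda_k\}$ and $\{W_k\}$ are bounded. The $A_k$ have full row rank, with singular values bounded away from zero, and the $W_k$ are uniformly positive definite on their null spaces.*

Under these assumptions, Algorithm A yields $\inf_k\alpha_k>0$ and $F_k\to0$ [2, Lemma 4.8 and Theorem 4.10].

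The $j$th GMRES iterate is $s^j=-p(K)F$, where the polynomial $p$ has degree less than $j$ and minimizes the norm of the residual

$$(\rho^j,r^j)=q(K)F,\qquad q(\theta)=1-\theta p(\theta).$$

The coefficients of $p$ are smooth functions of $(K,F)$ wherever $KF,\dots,K^jF$ are linearly independent. The following elementary observation serves as a baseline.

PROPOSITION 2.2. *Let $f$ be quadratic, $c$ affine, and $z^*$ a strict saddle point. Let $W_k=W=H+\nu I$ be constant and positive definite on the null space of $A$. Suppose that the steps are exact, or that $t=0$ and the steps are GMRES iterates. Then $x_k\to x^*$ only if $x_0$ lies in a certain hyperplane.*

*Proof.* Let $-h<0$ be the least eigenvalue of the reduced Hessian, and let $u$ be a corresponding unit vector in the null space of $A$. The function $\ell(x)=u^T(g(x)-WA^+c(x))$ is affine and nonconstant, and it vanishes at $x^*$. For any $d$ we have $\ell(x+d)=\ell(x)-hu^Td$.

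An exact step has $u^Td=-\ell(x)/(\nu-h)$. If $t=0$, a GMRES step has this value multiplied by $1-q(\nu-h)$. This factor lies in $[0,1]$, because $W\succ0$ and the roots of $q$ are no smaller than its least eigenvalue $\nu-h$. In both cases $|\ell(x_k)|$ is nondecreasing. ∎

With constraints, $K$ is indefinite. The polynomial $p$ may then be *negative* at a positive eigenvalue whose eigenvector is nearly absent from $F$, and this undoes the shift. To obtain attraction we must also show that the eigenvector stays nearly absent in all later iterations.

**Notation.** Norms are Euclidean. A subscript $k$ denotes evaluation at $z_k$.

## 3. Attraction to Maximizers.

Given a symmetric $H^\circ$, a matrix $A^\circ$, and $\nu>0$, let

$$M=\begin{bmatrix}H^\circ&A^{\circ T}\\ A^\circ&0\end{bmatrix},\qquad K=M+\begin{bmatrix}\nu I&0\\0&0\end{bmatrix},\qquad T(F)=F+Ms^2(F).$$

Here $s^2(F)$ is the second GMRES iterate for $Ks=-F$. The map $T$ is homogeneous of degree one and models one outer iteration.

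We call a closed cone $\mathcal C$ with nonempty interior a *$\gamma$-trap* if every nonzero $F=(e,c)\in\mathcal C$ satisfies:

(a) $KF$ and $K^2F$ are linearly independent;

(b) $\|r^1-c\|<\gamma\|c\|$ and $\|(\rho^2,r^2)\|<\gamma\|c\|$;

(c) $T(F)\in\operatorname{int}\mathcal C$ and $\|T(F)\|<\frac12\|F\|$.

### 3.1. Traps Capture the Iterates.

LEMMA 3.1. *Let $M$ be nonsingular, let $\Lambda\ge0$, and suppose that there is a $\gamma$-trap with*

$$\gamma\le\min\Big\{\kappa,\ \beta,\ \epsilon,\ 1-\epsilon,\ \frac{\sigma\pi_{-1}}{2(\pi_{-1}+\Lambda+1)}\Big\}. \tag{3.1}$$

*Then there is $\zeta>0$ with the following property. Let $z^*$ be a zero of $F$ for a problem with*

$$\|\lambda^*\|\le\Lambda,\qquad\|H(z^*)-H^\circ\|\le\zeta,\qquad\|A(x^*)-A^\circ\|\le\zeta. \tag{3.2}$$

*Suppose also that, whenever $z_k$ is in some fixed neighborhood of $z^*$,*

$$\|W_k-H^\circ-\nu I\|\le\zeta. \tag{3.3}$$

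*Then $z^*$ is in the closure of an open set of starting points from which Algorithm B converges to $z^*$. In these runs every step is the second GMRES iterate, passes Test II, satisfies $\|(\rho_k,r_k)\|\le\kappa\|F_k\|$, and has $\alpha_k=1$.*

*Proof.* The intersection of $\mathcal C$ with the unit sphere is compact. Hence (a) and (b) persist under small changes in $K$, and (c) persists under changes in $T(F)$ that are small relative to $\|F\|$. Also, $\|F\|=O(\|c\|)$ on $\mathcal C$.

For small $\zeta$, the map $F$ is a local diffeomorphism at $z^*$. Let $U$ be the open set of points near $z^*$ at which $F\in\operatorname{int}\mathcal C$ and $\|F\|$ is below a small threshold. Take $z_k\in U$ and any $\pi=\pi_{k-1}\ge\pi_{-1}$.

The zero step fails both tests, since $c_k\neq0$. The first GMRES iterate has $\|r^1\|>(1-\gamma)\|c_k\|\ge\epsilon\|c_k\|$, so it fails Test II. Using $-g_k^Td=-e_k^Td+\lambda_k^T(r-c_k)$, we find that its model reduction is at most

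$$O(\|c_k\|^2)+(\Lambda+1+\pi)\gamma\|c_k\|<\sigma\pi\|c_k\|.$$

It therefore fails Test I as well.

By (b), the second iterate passes Test II and satisfies the stated residual bound. From (2.2) we get $D_k\le-\tau(1-\epsilon)\pi_k\|c_k\|$. Taylor's theorem gives

$$\phi(x_k+d_k;\pi_k)-\phi(x_k;\pi_k)\le D_k+O\big((1+\pi_k)\|c_k\|^2\big),$$

so the unit step satisfies (2.3).

Finally, $F_{k+1}=F_k+F'(z_k)s_k+O(\|F_k\|^2)$. This differs from $T(F_k)$ by an arbitrarily small multiple of $\|F_k\|$ when $\zeta$ and the threshold are small. By (c), $z_{k+1}\in U$ and $\|F_{k+1}\|\le\frac12\|F_k\|$. ∎

### 3.2. Construction of a Trap.

We begin with two variables and two constraints. Fix $\nu>1$ and a small $a\in(0,1)$, and put

$$\chi=\tfrac12a(1-a^2),\qquad D=\nu/\chi.$$

For $h>0$ and $m\in[\frac12,2]$, set $m_1=m$ and $m_2=m(1+Dh)$. Ordering the unknowns in primal-dual pairs, let $K=K^{(1)}\oplus K^{(2)}$, where

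$$K^{(i)}=\begin{bmatrix}h^{-1}-m_i&\sqrt{m_i/h}\\ \sqrt{m_i/h}&0\end{bmatrix}.$$

The block $K^{(i)}$ has eigenvalues $1/h$ and $-m_i$. Thus $K$ has only three distinct eigenvalues: $\theta_0=1/h$, $\theta_1=-m_1$, and $\theta_2=-m_2$.

Let $J$ change the sign of the second pair. It is orthogonal and commutes with $K$ and $M$, and hence with $T$. Two-cycles of residual directions are familiar from the work of Akaike [1] on steepest descent, where they form a continuous family. Here the shift $\nu$ produces an isolated attracting cycle.

LEMMA 3.2. *Let $\gamma>0$. For suitable $a$, $h$, and $m$ there is a vector $F^\circ$ with the following properties.*

(i) *Conditions (a) and (b) hold at $F^\circ$, and $JT(F^\circ)=\vartheta F^\circ$ with $0<\vartheta<\frac12$.*

(ii) *The map induced by $JT$ on rays has a Jacobian of spectral radius less than one at $F^\circ$.*

(iii) *The affine polynomial $p$ of the second GMRES iterate at $F^\circ$ has positive slope, and $p(\nu-1)=-1$.*

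*Proof.* Write $F=(e_1,c_1,e_2,c_2)$, and introduce

$$b_i=\sqrt{m_ih}\,e_i,\qquad y_i=c_i-b_i.$$

The squared norms of the components of $F$ in the three eigenspaces are

$$w_0=\sum_{i=1}^2\frac{(b_i+hm_ic_i)^2}{hm_i(1+hm_i)},\qquad w_i=\frac{y_i^2}{1+hm_i}\quad(i=1,2).$$

Let $\ell_j$ be the value at zero of the Lagrange basis polynomial for the node $\theta_j$. Then

$$\ell_0=\frac{h^2m_1m_2}{(1+hm_1)(1+hm_2)},\qquad \ell_1=\frac{1+Dh}{Dh(1+hm_1)},\qquad \ell_2=\frac{-1}{Dh(1+hm_2)}.$$

The values $q_j=q(\theta_j)$ of the second residual polynomial minimize $\sum w_jq_j^2$ subject to $\sum\ell_jq_j=1$. This gives the standard formula (cf. [9])

$$q_j=\frac{\ell_j/w_j}{\sum_l\ell_l^2/w_l},\qquad\|(\rho^2,r^2)\|^2=\frac1{\sum_l\ell_l^2/w_l}. \tag{3.4}$$

Where $b\ne0$ and $y_1y_2\neq0$, the quotients $q_j/(Dh)$ are rational in $(h,m,b,c)$ and regular at $h=0$. Their values at $h=0$ are $0$, $y_2^2/\|y\|^2$, and $-y_1^2/\|y\|^2$.

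Now $T(F)=(\rho^2-\nu d^2,r^2)$, where $d_i^2=(r_i^2-c_i)\sqrt{h/m_i}$ and superscripts refer to the second iterate. In the coordinates $(b,c)$, the map $T$ is therefore

$$c_i^+=q_0c_i+\frac{(q_i-q_0)y_i}{1+hm_i},\qquad b_i^+=q_0b_i-\frac{hm_i(q_i-q_0)y_i}{1+hm_i}+\nu h(c_i-c_i^+).$$

It follows that $JT/(Dh)$ extends smoothly to $h=0$. There it is independent of $m$ and is given by

$$c_1^+=\frac{y_1y_2^2}{\|y\|^2},\qquad c_2^+=\frac{y_2y_1^2}{\|y\|^2},\qquad b_1^+=\chi c_1,\qquad b_2^+=-\chi c_2. \tag{3.5}$$

On rays with $c_i,y_i>0$, use the coordinates $u_i=b_i/c_i$ and $v=\log(y_2/y_1)$. Then (3.5) becomes

$$u_1^+=\frac{\chi(1+e^{-2v})}{1-u_1},\qquad u_2^+=-\frac{\chi(1+e^{2v})}{1-u_2},\qquad v^+=-v+\log\frac{1-u_2^+}{1-u_1^+}.$$

This map has the fixed point $u_1=a$, $u_2=-a$, $e^{2v}=(1+a)/(1-a)$. In the variables $v$, $-\log(1-u_1)$, and $\log(1-u_2)$, its Jacobian there is

$$\begin{bmatrix}-1&\frac a{1-a}&-\frac a{1+a}\\ -a&\frac a{1-a}&0\\ a&0&-\frac a{1+a}\end{bmatrix}.$$

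The characteristic equation is

$$(\theta+1)\big(\theta^2-a^2(\theta+1)^2\big)+2a^2\theta=0.$$

As $a\to0$, two roots tend to zero and the third equals $-1+2a^2+O(a^4)$. Fix $a<\gamma$ so small that all three lie in the open unit disk.

By the implicit function theorem, for all small $h$ and all $m\in[\frac12,2]$ there is a nearby fixed ray. It depends continuously on $(h,m)$ and satisfies (ii). Choose $F^\circ$ on this ray with $\|c\|=1$. The limits below are taken as $h\to0$ and are uniform in $m$.

We have $\vartheta=O(h)$. All three weights $w_j$ are positive, so (a) holds. By (3.4), the second residual is $O(h)$. The first iterate is $-p_1F^\circ$, where

$$p_1=\frac{\sum w_j\theta_j}{\sum w_j\theta_j^2}=h(1+o(1)).$$

Hence $r^1-c=-p_1b/h$, and $\|r^1-c\|\to a<\gamma$. This proves (i) for small $h$.

Finally, $p(1/h)=h(1-q_0)>0$ and $p(-m)=-(1-q_1)/m<0$. The slope of $p$ is thus positive and $O(h)$, so $p(\nu-1)\to-1/m$. Fix a small $h$. The intermediate value theorem gives $m\in(\frac12,2)$ with $p(\nu-1)=-1$. ∎

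We now add variables whose errors are removed by this same polynomial.

LEMMA 3.3. *Let $n>t\ge2$, $1\le n_-\le n-t$, $\nu>1$, and $\gamma>0$. There are diagonal matrices $H_N,H_T,A_N$ for which*

$$H^\circ=H_N\oplus H_T,\qquad A^\circ=[A_N\ \ 0]$$

*admit a $\gamma$-trap. Here $A_N$ is nonsingular of order $t$, exactly $n_-$ diagonal entries of $H_T$ equal $-1$, and the others are positive.*

*Proof.* Start from Lemma 3.2 and append diagonal blocks to $M$ and $K$. With the polynomial held equal to $p$, the map $T$ acts on an appended block $(M',K')$ as $I-M'p(K')$.

For an unconstrained variable with curvature $\theta$, this is multiplication by $1-\theta p(\theta+\nu)$. By (iii), this factor vanishes at $\theta=-1$. It also vanishes at some $\theta>0$, since it equals one at zero and tends to $-\infty$. Use these two values for the entries of $H_T$.

The polynomial $q(\theta)=1-\theta p(\theta)$ has roots $\theta_-<0<\theta_+$. For each of the other $t-2$ constraints, append a primal-dual pair with

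$$K'=\begin{bmatrix}\theta_++\theta_-&\sqrt{-\theta_+\theta_-}\\ \sqrt{-\theta_+\theta_-}&0\end{bmatrix}.$$

Then $q(K')=0$, so $p(K')=K'^{-1}$. Consequently $I-M'p(K')=\operatorname{diag}(\nu,0)K'^{-1}$, which is strictly upper triangular. Thus $T$ with this fixed polynomial is nilpotent on the appended components.

The normal equations for the GMRES polynomial involve the appended components of $F$ only quadratically. Extend $J$ by the identity. At the ray through $(F^\circ,0)$, the Jacobian of the map induced by $JT$ is then block diagonal. One block is that of (ii) and the other is nilpotent.

In a suitable norm, a small closed ball around this ray is therefore mapped into its interior. Let $\mathcal C_0$ be the closed cone over the ball, chosen so small that (a), (b), and $\|T(F)\|<\frac12\|F\|$ hold on it for $F\neq0$. Since $T$ commutes with $J$, the cone $\mathcal C_0\cup J\mathcal C_0$ is a $\gamma$-trap. ∎

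The matrix $M$ of Lemma 3.3 is nonsingular. Choosing $\gamma$ as in (3.1) and applying Lemma 3.1, we obtain the main result.

THEOREM 3.4. *Let $n>t\ge2$, $1\le n_-\le n-t$, $\nu>1$, and $\Lambda\ge0$, and give the parameters of Algorithm B any admissible values. There are $H^\circ$, $A^\circ$, and $\zeta>0$ with the following property.*

*Every zero $z^*$ of $F$ satisfying (3.2) has a nonsingular reduced Hessian with exactly $n_-$ negative eigenvalues. If (3.3) holds near $z^*$, then Algorithm B converges to $z^*$ from a nonempty open set of starting points, with unit steplengths and two GMRES iterations per step. For $n_-=n-t$, the point $x^*$ is a strict local maximizer of (1.1).*

For small $\zeta$, these runs satisfy Assumptions 2.1. Suppose that the shift is a continuous function of the least eigenvalue of the reduced Hessian, and let $\nu>1$ be its value at $-1$. Then (3.3) holds for all problems whose derivatives at $z^*$ are close enough to $(H^\circ,A^\circ)$. Condition (3.3) also allows any further small perturbation of $W_k$, random or not.

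The special form of $(H^\circ,A^\circ)$ is only a matter of how the problem is written.

COROLLARY 3.5. *Fix the parameters of Algorithm B and a shift rule of the kind just described. Let $z^*$ be any strict saddle point with nonsingular reduced Hessian of any problem with $t\ge2$. There are a nonsingular $S$ and a symmetric $C$ such that Algorithm B, applied to the equivalent problem*

$$\min_{\tilde x}\ \big(f+\tfrac12c^TCc\big)(x^*+S\tilde x)\quad\text{s.t.}\quad c(x^*+S\tilde x)=0,$$

*converges to $(0,\lambda^*)$ from a nonempty open set.*

*Proof.* Take $\Lambda=\|\lambda^*\|$, and let $n_-$ be the number of negative eigenvalues of $Z^THZ$ at $z^*$. The matrix $Y=A^+-Z(Z^THZ)^{-1}Z^THA^+$ satisfies $AY=I$ and $Z^THY=0$. By Sylvester's law, there is a nonsingular $S_T$ with $S_T^TZ^THZS_T=H_T$. Put

$$S=[YA_N\ \ ZS_T],\qquad C=A_N^{-1}H_NA_N^{-1}-Y^THY.$$

The new problem has multiplier $\lambda^*$, Hessian $H^\circ$, and Jacobian $A^\circ$ at the origin. ∎

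## 4. Vanishing Forcing Terms.

The problems of §3 depend on the tolerances. One might hope that a fixed problem becomes safe if the tolerances tend to zero. Accordingly, we require each step to satisfy, in addition to Test I or II,

$$\|(\rho_k,r_k)\|\le\psi(\|F_k\|)\,\|d_k\|. \tag{4.1}$$

The choice $\psi\equiv\infty$ means that no further test is imposed. Consider

$$\min\ -\tfrac12x_1^2+x_2^2+x_2x_3+\tfrac12x_3^2\quad\text{s.t.}\quad x_3=0, \tag{4.2}$$

with $W_k=H+2I+E_k$, where $E_k$ is symmetric. The origin is a strict saddle point. When $E_k=0$, an exact step multiplies $x_1$ by $1+\alpha_k$. Our argument is local, so the objective can be altered away from the origin to make it bounded below.

THEOREM 4.1. *Let $\eta\le\frac12$. Let either $\kappa\le\frac15$, or $\kappa\ge1$ and $\kappa_1\le\frac15$; this includes the values used in [2]. Suppose that one of the following holds:*

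(i) *$E_k=0$ and $\psi(a)\ge\exp(-1/a)$;*

(ii) *$\|E_k\|\le\|F_k\|^\omega$ and $\psi(a)\ge a^{\omega'}$, where $\omega'>0$ and $\omega>\max\{\omega',\frac12\}$.*

*Then Algorithm B with (4.1) converges to the saddle point of (4.2) from a nonempty open set. In case (ii) this set does not depend on the $E_k$.*

*Proof.* We have $F=(-x_1,\ 2x_2+x_3,\ x_2+x_3+\lambda,\ x_3)$. For $E_k=0$,

$$K=[1]\oplus K_V,\qquad K_V=\begin{bmatrix}4&1&0\\1&3&1\\0&1&0\end{bmatrix}.$$

Put $\Omega(a)=\exp(-2/a)$ in case (i). In case (ii), put $\Omega(a)=a^{\omega''}$ with $\max\{\omega',\frac12\}<\omega''<\omega$. Let $U$ be the open set of points at which

$$F=a(u,1,v,w),\qquad 0<a<a_0,\quad|u|<\Omega(a),\quad|v|<5\zeta,\quad|w|<\zeta.$$

We choose first $\zeta\le\frac1{10}$ and then $a_0$ sufficiently small. On $U$ we have $\|z\|=O(a)$. Assume that $z_k\in U$ and $\pi_{k-1}=\pi_{-1}$, and drop the index $k$.

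*The early iterates are rejected.* At $u=v=w=0$ and $E=0$, the residuals of $s^0$, $s^1$, and $s^2$ are

$$a(0,1,0,0),\qquad\frac a{17}(0,1,-4,0),\qquad\frac a{138}(0,1,-4,11).$$

Since $1/\sqrt{17}>1/5$ and $|c|<\zeta a$, continuity shows that $s^0$ and $s^1$ violate the residual bounds of both tests on $U$. The iterate $s^2$ has $|r|\ge a/13>2|c|$. It fails Test II, and its model reduction is at most $O(a^2)-\pi_{-1}a/26<0$.

*The third iterate is accepted.* When $u=0$ and $E=0$, the third iterate solves the system exactly. Its residual polynomial is the normalized characteristic polynomial of $K_V$:

$$q(\theta)=\tfrac14(\theta^3-7\theta^2+10\theta+4),\qquad p(\theta)=-\tfrac14(\theta-2)(\theta-5),\qquad p(1)=-1.$$

The GMRES coefficients are smooth nearby, and they are even in $u$ when $E=0$. On $U$ they therefore differ from those above by $O(u^2+\|E\|)$. It follows that

$$d_1=au+O(|u|^3+\|E\|)a,\qquad(d_2,d_3)=-a\Big(\frac{1-w}4,\,w\Big)+O(u^2+\|E\|)a. \tag{4.3}$$

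The residual is $O(\Omega(a))a$, while $\|d\|\ge a/5$ and $\|F\|\ge a$. Hence (4.1) and the residual bounds of Test I hold.

The residual is orthogonal to the span of $KF$, $K^2F$, and $K^3F$. This span is within $O(\Omega(a))$ of the span of the last three coordinate vectors. Therefore $|r|=O(\Omega(a)^2)a=o(a^2)$.

Up to errors $O(\zeta)a^2+o(a^2)$, we obtain from (4.3) that

$$g^Td=-a^2/4,\qquad d^TWd=a^2/4,\qquad d^THd=a^2/8.$$

Thus $\Delta m(\pi_{-1})\ge a^2/10+\pi_{-1}(|c|-|r|)$. This implies (2.1), and it shows that the penalty parameter is not increased. Moreover $D_k\le-a^2/5$, and the unit step changes $\phi$ by $D_k+\frac12d^THd\le\frac12D_k$. It is accepted.

*The set $U$ is invariant.* Using (4.3) and $F^+=F+F's^3$, we find

$$a^+=a\Big(\frac{1-w}2+o(1)\Big),\qquad v^+=\frac{4w}{1-w}+o(1),\qquad w^+=o(1),\qquad u^+=O(|u|^3+\|E\|).$$

Hence $0.4a\le a^+\le0.6a$, $|v^+|<5\zeta$, and $|w^+|<\zeta$. In case (i), $|u^+|=O(e^{-6/a})$ and $\Omega(a^+)\ge e^{-5/a}$. In case (ii), $|u^+|=o(a^{\omega''})$. In both cases $|u^+|<\Omega(a^+)$. The iterates therefore remain in $U$ and converge to zero. ∎

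The condition $v=0$ says that $\lambda$ is the least-squares multiplier. Thus the failure also occurs for an open set of $x_0$ with that standard initialization.

## 5. A Randomized Method and Its Global Analysis.

Let $\nu(z)\ge0$ be a locally Lipschitz shift. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed on the unit sphere of $\mathbb R^n$, and let $0<\omega<1$ and $\omega'>\omega$.

*Algorithm C* is Algorithm A with

$$W_k=H_k+\nu(z_k)I+\varsigma_k\xi_k\xi_k^T,\qquad\varsigma_k=\|F_k\|^\omega,$$

in which every step also satisfies (4.1) with $\psi(a)=a^{\omega'}$. The linear solver is arbitrary, provided that $s_k$ is a measurable function of the history up to and including $\xi_k$. No direction of negative curvature is used.

Let $\mathcal S$ be the set of strict saddle points at which $H+\nu I$ is positive definite on the null space of $A$. Fix $z^*\in\mathcal S$. Near $z^*$, the primal-dual matrix $\bar K(z)$ built from $H+\nu I$ has a Lipschitz inverse, whose leading block is

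$$P=Z\big(Z^T(H+\nu I)Z\big)^{-1}Z^T.$$

Define $(\bar d,\bar\delta)=-\bar K^{-1}F$ and $G=\nu P-I$. The vector $\bar d$ vanishes only if $x$ is first-order stationary.

The symmetric matrix $G$ has eigenvalue $-1$ on the range of $A^T$. Its other eigenvalues are $-h_i/(h_i+\nu)\ge-1$, where the $h_i$ are the eigenvalues of the reduced Hessian. In particular, $G(z^*)$ has a positive eigenvalue.

In the next two lemmas, the order symbols are uniform near $z^*$ as $F_k\to0$.

LEMMA 5.1. *If $z_k$ is near $z^*$ and $F_k$ is small, then $\|d_k\|\le2\|\bar d_k\|$, $\|s_k\|=O(\|F_k\|)$, and*

$$\bar d_{k+1}=(I+\alpha_kG_k)\bar d_k-\alpha_k\varsigma_kG_kP_k\xi_k\xi_k^T\bar d_k+o(\varsigma_k)\|\bar d_k\|, \tag{5.1}$$

$$\|\bar\delta_{k+1}\|\le\|\bar\delta_k\|+O(\|\bar d_k\|). \tag{5.2}$$

*Proof.* We have

$$s_k-(\bar d_k,\bar\delta_k)=\bar K_k^{-1}(\rho_k-\varsigma_k\xi_k\xi_k^Td_k,\ r_k).$$

By (4.1) this is $O(\varsigma_k)\|d_k\|$, which gives the first two claims. Since $\omega'>\omega$, it also gives

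$$d_k=\bar d_k-\varsigma_kP_k\xi_k\xi_k^T\bar d_k+o(\varsigma_k)\|\bar d_k\|. \tag{5.3}$$

Put $\hat\lambda=\lambda_k+\bar\delta_k$. Then $F(x_k,\hat\lambda)=-\bar K_k(\bar d_k,0)$, and Taylor's theorem yields

$$F(x_{k+1},\hat\lambda)=\bar K_k(\alpha_kd_k-\bar d_k,0)-\alpha_k\nu(z_k)(d_k,0)+O(\|F_k\|\|\bar d_k\|).$$

Because $F$ is affine in $\lambda$,

$$(\bar d_{k+1},\bar\delta_{k+1})=-\bar K_{k+1}^{-1}F(x_{k+1},\hat\lambda)+(0,\bar\delta_k-\alpha_k\delta_k).$$

Now $\bar K_{k+1}^{-1}=\bar K_k^{-1}+O(\|F_k\|)$. The first block row therefore reads $\bar d_{k+1}=\bar d_k+\alpha_kG_kd_k+O(\|F_k\|\|\bar d_k\|)$. Together with (5.3) and $\|F_k\|=o(\varsigma_k)$, this gives (5.1). The second block row gives (5.2), since $\delta_k=\bar\delta_k+O(\|\bar d_k\|)$. ∎

LEMMA 5.2. *Let $z^*\in\mathcal S$ and $\alpha_{\min}>0$. There is an open ball $B'$ centered at $z^*$ such that the following event has probability zero: $F_k\to0$, all $\alpha_k\ge\alpha_{\min}$, no $x_k$ is first-order stationary, and $z_k\in B'$ infinitely often.*

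*Proof.* Let $\theta^*$ be the least positive eigenvalue of $G(z^*)$, and put $\gamma=\min\{\alpha_{\min}\theta^*/20,1/6\}$. Choose a ball $B$ around $z^*$ on which Lemma 5.1 applies and the spectrum of $G$ lies in $[-1,\gamma]\cup[\theta^*/2,\infty)$. Let $B'$ be the concentric ball of half the radius. The orthogonal spectral projector $\Pi$ for the second interval is nonzero and Lipschitz on $B$.

Put $y_k=\Pi_k\bar d_k$. Let $v_k$ be a unit vector in the range of $\Pi_k$ with $v_k^T\bar d_k=\|y_k\|$, chosen as a measurable function of $z_k$. The vector $u_k=P_kG_kv_k$ lies in the same range, and its norm is bounded above and away from zero.

Until further notice, assume that $z_k,z_{k+1}\in B$, $\bar d_k\ne0$, $\alpha_k\ge\alpha_{\min}$, and $F_k$ is small. Multiplying (5.1) by $v_k^T$ and using $\Pi_{k+1}=\Pi_k+O(\|F_k\|)$, we obtain

$$\|y_{k+1}\|\ge(1+10\gamma)\|y_k\|-\alpha_k\varsigma_k(u_k^T\xi_k)(\xi_k^T\bar d_k)-o(\varsigma_k)\|\bar d_k\|. \tag{5.4}$$

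Let $C$ be the constant in (5.2), and define

$$N_k=\|\bar d_k\|+\gamma\|\bar\delta_k\|/C,\qquad\Theta_k=N_k^\omega\|\bar d_k\|.$$

Then $N_k$ is comparable to $\|F_k\|$, and $\Theta_k$ is comparable to $\varsigma_k\|\bar d_k\|$. By (5.1), there is $\gamma_1\in(0,\frac12]$ such that $\|y_k\|\le\gamma_1\|\bar d_k\|$ implies $\|\bar d_{k+1}\|\le(1+2\gamma)\|\bar d_k\|$. In that case $N_{k+1}\le(1+3\gamma)N_k$, and so

$$\|y_k\|\le\gamma_1\|\bar d_k\|\quad\Longrightarrow\quad\Theta_{k+1}\le(1+6\gamma)\Theta_k. \tag{5.5}$$

*Escape persists.* Choose $\Gamma$ so that the last two terms of (5.4) total at most $4\gamma\Gamma\Theta_k$ in magnitude. Call iteration $k$ *escaping* if $\|y_k\|\ge\Gamma\Theta_k$. For such an iteration,

$$\|y_{k+1}\|\ge(1+6\gamma)\|y_k\|. \tag{5.6}$$

The next iteration is then escaping as well. If $\|y_k\|\le\gamma_1\|\bar d_k\|$, this follows from (5.5). Otherwise $\|y_{k+1}\|\ge\gamma_1\|\bar d_k\|$, whereas $\Theta_{k+1}=o(\|\bar d_k\|)$.

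*Escape begins with positive probability.* If $z_k\in B$, $\bar d_k\neq0$, and $\|y_k\|\le\frac12\|\bar d_k\|$, let $\mathcal E_k$ be the event

$$(u_k^T\xi_k)(\xi_k^T\bar d_k)\le-\tfrac18\|u_k\|\|\bar d_k\|.$$

In all other cases let $\mathcal E_k$ be the sure event.

In the first case, the unit vectors $\hat u,\hat d$ along $u_k,\bar d_k$ satisfy $\hat u^T\hat d\le\frac12$. At $\xi=(\hat u-\hat d)/\|\hat u-\hat d\|$, the product $(\hat u^T\xi)(\xi^T\hat d)$ is at most $-\frac14$. It is therefore at most $-\frac18$ on a spherical cap of radius $\frac1{16}$. Thus the conditional probability of $\mathcal E_k$, given the past, is at least some $p_0>0$ depending only on $n$.

An iteration that is not escaping has $\|y_k\|<\Gamma N_k^\omega\|\bar d_k\|\le\gamma_1\|\bar d_k\|$. On $\mathcal E_k$, the bounds (5.4) and (5.5) then give

$$\|y_{k+1}\|/\Theta_{k+1}\ge\|y_k\|/\Theta_k+\gamma_2$$

for a constant $\gamma_2>0$. Hence $j_0=\lceil\Gamma/\gamma_2\rceil$ consecutive events $\mathcal E_k$ produce an escaping iteration.

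Apply Lévy's conditional Borel–Cantelli lemma in each residue class modulo $j_0$. Almost surely, if $z_k\in B'$ infinitely often, then there are arbitrarily large $k$ for which $z_k\in B'$ and $\mathcal E_k,\dots,\mathcal E_{k+j_0-1}$ all occur.

*Conclusion.* Consider such a $k$ on a run belonging to the event in the lemma. Put $\varphi_k=\sup_{j\ge k}\|F_j\|$, so that $\varphi_k\to0$. Some iteration $k'\le k+j_0$ is escaping, and $\|z_{k'}-z_k\|=O(\varphi_k)$.

Suppose that $z_{k'},\dots,z_l\in B$. These iterations are all escaping, so for $k'\le j\le l$,

$$\|\bar d_j\|^{1+\omega}\le\Theta_j\le\|y_j\|/\Gamma\le(1+6\gamma)^{j-l}\|y_l\|/\Gamma.$$

Summing gives $\sum_{j=k'}^l\|d_j\|=O(\varphi_k^{1/(1+\omega)})$, uniformly in $l$. Moreover, $\lambda_j$ is within $O(\varphi_k)$ of the least-squares multiplier, which is a Lipschitz function of $x_j$. Hence $\|z_{l+1}-z_k\|=O(\varphi_k^{1/(1+\omega)})$.

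For large $k$, induction shows that the iterates never leave $B$. Since $y_{k'}\neq0$, (5.6) then gives $\|y_j\|\to\infty$. This contradicts $F_j\to0$. ∎

THEOREM 5.3. *For every starting point, the following holds with probability one. If the run of Algorithm C satisfies Assumptions 2.1 and no $x_k$ is first-order stationary, then $F_k\to0$ and the reduced Hessian is positive semidefinite at every limit point of $\{z_k\}$.*

*Proof.* Algorithm C is an instance of Algorithm A, so such a run has $F_k\to0$ and $\inf\alpha_k>0$. Since $\varsigma_k\to0$, Assumptions 2.1 show that any limit point violating the conclusion belongs to $\mathcal S$.

For each $\alpha_{\min}=1/i$, $i=1,2,\dots$, countably many of the balls from Lemma 5.2 cover $\mathcal S$. The exceptional runs therefore lie in a countable union of events of probability zero. ∎

The saddle points here may be degenerate or nonisolated, and the iterates need not converge. For $\frac12<\omega<1$, Theorem 4.1(ii) shows that the requirement $\omega'>\omega$ cannot be relaxed to any $\omega'<\omega$, even with GMRES as the solver.

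## 6. Final Remarks.

The termination tests of [2] control the vector $q(K)F$. Stability near a saddle point depends instead on the value of $q$ at eigenvalues that $F$ barely excites. Theorems 3.4 and 4.1 show that residual accuracy alone does not control this value.

The remedy of §5 is compatible with fast local convergence. Near a point satisfying the second-order sufficient conditions, with full-rank Jacobian and with $\nu=0$ in a neighborhood, the steps satisfy $\|F_k+F_k's_k\|=O(\|F_k\|^{1+\omega})$. Unit steps then converge with Q-order $1+\omega$ [4]. As in [2], the line search need not accept them.

Our results have several limitations. The attracting sets that we construct are open but thin, the analysis is in exact arithmetic, and we report no experiments on how often the phenomenon occurs. The counterexamples do not address projected solvers such as that of [12]. We do not know whether Theorem 3.4 holds for maximizers when $t=1$. Nor have we determined the threshold between perturbation and forcing term for GMRES when $\omega\le\frac12$, or what happens when $\omega'=\omega$.
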